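# The Worst-Case Cost and Gain of Parallelizing Gradient Projection Successive Overrelaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel gradient projection successive overrelaxation (GP-SOR) algorithm of Mangasarian and De Leone changes with the number $r$ of processors. We determine how much this can alter its worst-case convergence on a given matrix. Consider a linear complementarity problem with a symmetric positive definite matrix of order $k$, and a relaxation factor $1\le\omega<2$. Let $1-1/N_r$ be the worst factor, over all right-hand sides and starting points, by which one iteration with $r$ consecutive blocks reduces the objective error. We prove that
$$\frac{2-\omega}{48\,\omega k}\,N_1\;\le\;N_r\;\le\;(2r-1)^2N_1 .$$
The constant $(2r-1)^2$ is best possible for every $r$ and every such $\omega$. The left inequality is sharp up to an absolute constant for every $r\ge2$, so even two processors can have an arbitrarily large worst-case efficiency. Both inequalities extend to positive semidefinite matrices with positive diagonal, such as those arising from linear programs, when progress is measured against a proximal point step.

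**Key Words:** Parallel algorithms, SOR, line search, linear complementarity problem, superlinear speedup.

**Abbreviated Title:** Cost and gain of parallel GP-SOR.

## 1. Introduction

In [13] Mangasarian and De Leone gave a parallel method for the symmetric linear complementarity problem (LCP)
$$Mz+q\ge0,\quad z\ge0,\quad z^T(Mz+q)=0. \tag{1.1}$$
When the $k\times k$ matrix $M$ is positive semidefinite, this problem is equivalent to
$$\min_{z\ge0} f(z),\qquad f(z):=\tfrac12z^TMz+q^Tz. \tag{1.2}$$
Their GP-SOR algorithm divides the variables into $r$ consecutive blocks. Each processor makes one projected SOR sweep through its own block, and an exact line search is then made along the combined correction. The method is valid for all $\omega\in(0,2)$, whatever the value of $r$. The iterates, however, depend on $r$. In one experiment [13, Fig. 4] the two-block algorithm, run on a single processor, took less than half the time of the one-block algorithm, and the efficiency on two processors was 169%.

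This suggests the following question. *For a given matrix, how much can be lost, and how much can be gained, by cutting the sweep into $r$ pieces?*

We answer it for the worst-case progress of an iteration. Let $M$ be positive definite, let $1\le\omega<2$, and put $\alpha:=(2-\omega)/\omega$. Let $N_r$ be the least number such that every $r$-block iteration, for every $q$, removes at least the fraction $1/N_r$ of the objective error. Our main result is that
$$\frac{\alpha}{48k}\;\le\;\frac{N_r}{N_1}\;\le\;(2r-1)^2 . \tag{1.3}$$
The upper bound is the exact supremum over all such matrices and partitions. The lower bound is sharp up to an absolute constant. The two directions are thus quite different. Using two blocks multiplies $N_1$ by at most 9, whatever the size, conditioning and coupling of $M$, but it can divide $N_1$ by a factor proportional to $k$.

We now describe the closest earlier work. Linear convergence of splitting methods for (1.1) goes back to Luo and Tseng [12]. Block diagonal methods with a line search are analyzed in [10], and blockwise Gauss–Seidel sweeps are studied as multigrid smoothers in [2]. These results bound the rate of a method in terms of constants of the problem, whereas (1.3) compares two true worst-case rates. For a serial sweep without line search, the worst-case rate is given by the identity of Xu and Zikatanov [17]. It was recently extended to constrained problems by Gladin and Ibodova [7] and Park [15]. Our Theorem 2.4 is a counterpart of their results for parallel sweeps with a line search.

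Successive and simultaneous corrections have been compared in [8], and with sharp orders in [1, 5, 6] when the corrections are orthogonal projections. In particular, Gao's inequality [6], [1, Lemma 4] implies that with no constraints and *exact* block solves, the averaged parallel step loses at most a factor $4r$ against a serial pass. An SOR sweep through a block is not a projection, and we show that the true loss is then quadratic in $r$. In the other direction, Sun and Ye [16] showed that Gauss–Seidel without line search can be slower than the gradient method by a factor of order $k$. This corresponds to $r=k$. We obtain the factor $k/\alpha$ for every $r\ge2$, against a serial method that has an exact line search, and we show that no larger order is possible.

In Section 2 we estimate $N_r$ by quantities that do not involve the constraints. In Section 3 we prove (1.3). The main tool is Lemma 3.1, which represents the parallel sweep by $r$ vectors on a sphere determined by the serial sweep. In Section 4 we construct extremal matrices from closed polygons. They also show that a loss of order $r^2$ and a gain of order $k/\alpha$ can persist throughout a run. In Section 5 we draw the consequences for efficiency and for linear programs.

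Our notation is as follows. Throughout, $M$ is symmetric positive semidefinite with positive diagonal $D$ and strictly lower triangular part $L$. We always assume $1\le\omega<2$, so that $0<\alpha\le1$. The 2-norm is $\|\cdot\|$, and $\|x\|_M^2:=x^TMx$. The projection of $x$ on the nonnegative orthant is $x_+$. The sets $I_1,\dots,I_r$ form a partition of $\{1,\dots,k\}$ into nonempty consecutive blocks. The vector $x_{[j]}\in\mathbb R^k$ agrees with $x$ on $I_j$ and is zero elsewhere, and $x_{[>j]}:=\sum_{l>j}x_{[l]}$. The minimum of (1.2) is $\bar f$. A star denotes the conjugate transpose.

## 2. A Worst-Case Constant for GP-SOR

Let $B:=\omega^{-1}D+L$, and let $C$ be the block diagonal part of $B$. Put
$$H:=B+B^T=\alpha D+M,\qquad G:=C+C^T.$$
Both matrices are positive definite, and
$$\|d\|_G^2=\sum_{j=1}^r\|d_{[j]}\|_H^2=\alpha\|d\|_D^2+\sum_{j=1}^r\|d_{[j]}\|_M^2. \tag{2.1}$$
The following is Algorithm 4.1 of [13] with the scaling $E=D^{-1}$ used there for semidefinite matrices.

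**2.1 GP-SOR Algorithm** Given $z\ge0$, compute $d$ from
$$z+d=\Big(z-\omega D^{-1}\big(Mz+q+(C-\omega^{-1}D)d\big)\Big)_+ . \tag{2.2}$$
The next iterate $z^+$ minimizes $f$ over the nonnegative points of the line $z+\lambda d$.

For $r=1$ we have $C=B$, and this is the serial algorithm. To cover singular $M$ as well, we fix a symmetric positive semidefinite matrix $R$ such that $W:=M+R$ is positive definite. The decrease made by a proximal point step is
$$\Delta(z):=f(z)-\min_{y\ge0}\big\{f(y)+\tfrac12\|y-z\|_R^2\big\}.$$
The principal case is $M$ positive definite and $R=0$, for which $\Delta(z)=f(z)-\bar f$.

**2.2 Definition** $N_r$ is the least constant such that
$$\Delta(z)\le N_r\big(f(z)-f(z^+)\big)\qquad\text{for all } q\in\mathbb R^k \text{ and } z\ge0.$$
If the line search is unbounded, the decrease is read as $+\infty$.

The constant $N_r$ depends on the partition and not only on $r$. Whenever we compare $N_r$ with $N_1$, the data $M$, $R$ and $\omega$ are the same. We shall estimate $N_r$ by means of
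$$\Lambda_r:=\max_{d\ne0}\frac{\|d\|_M^2}{\|d\|_G^2},\qquad Q_r:=\max_{d\ne0}\frac{4\|Cd\|_{W^{-1}}^2}{\|d\|_G^2},\qquad \nu_r:=\max_{d\ne0}\frac{4\|Cd\|_{W^{-1}}^2\|d\|_M^2}{\|d\|_G^4}.$$
By duality of norms,
$$\sqrt{Q_r}=\max_x\,2\|C^Tx\|_{G^{-1}},\qquad \sqrt{\nu_r}=\max_{x,y,d}\frac{|2x^TCd|\,|y^TMd|}{\|d\|_G^2}, \tag{2.3}$$
where $\|x\|_W\le1$, $\|y\|_M\le1$ and $d\ne0$. The maximum over $d$ is evaluated by Buzano's inequality [3], whose short proof we include.

**2.3 Lemma** For vectors $a,b$ in a real inner product space,
$$\max_{d\neq0}\frac{2|\langle a,d\rangle\langle b,d\rangle|}{\|d\|^2}=\|a\|\,\|b\|+|\langle a,b\rangle|.$$

**Proof** We may assume that $a$ and $b$ are unit vectors with $\langle a,b\rangle\ge0$. We have $4\langle a,d\rangle\langle b,d\rangle=\langle a+b,d\rangle^2-\langle a-b,d\rangle^2$. Each square is at most $2(1+\langle a,b\rangle)\|d\|^2$, which gives the upper bound. It is attained at $d=a+b$. ∎

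**2.4 Theorem** (Estimates of the worst-case constant) For every $r\ge1$,
$$\tfrac12\le\Lambda_r\le r,\qquad \tfrac14\Lambda_rQ_r\le\nu_r\le\Lambda_rQ_r, \tag{2.4}$$
$$\max\{\nu_r,\,1\}\le N_r\le\max\{\nu_r,\ Q_r/2,\ 2r\}. \tag{2.5}$$
In the serial case we also have
$$N_1\le\max\Big\{1,\ \max_{d\ne0}\frac{\|Bd\|_{W^{-1}}^2}{\alpha\|d\|_D^2}\Big\}. \tag{2.6}$$

**Proof** A coordinate vector gives $\Lambda_r\ge1/(1+\alpha)\ge\frac12$. The bound $\Lambda_r\le r$ follows from (2.1) and $\|d\|_M^2\le r\sum_j\|d_{[j]}\|_M^2$. Clearly $\nu_r\le\Lambda_rQ_r$. Now apply Lemma 2.3, in the inner product of $G$, to $a=2G^{-1}C^Tx$ and $b=G^{-1}My$. By (2.3), $\|a\|_G\|b\|_G\le2\sqrt{\nu_r}$. Maximizing over $x$ and $y$ gives $Q_r\Lambda_r\le4\nu_r$. This proves (2.4).

*Lower bounds.* Let $d$ satisfy $m:=\|d\|_M^2>0$, and put $h:=\frac12\|d\|_G^2=d^TCd$. Take $z$ with sufficiently large components and $q:=-Mz-Cd$. Then $d$ solves (2.2), and no constraint is active in the line search or in the definition of $\Delta(z)$. Hence
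$$\Delta(z)=\tfrac12\|Cd\|_{W^{-1}}^2,\qquad f(z)-f(z^+)=h^2/(2m),$$
and so $N_r\ge\nu_r$. Next let $z$ be the first coordinate vector and let all components of $q$ equal $t>0$. Then $f(z)-f(z^+)\le f(z)$ and $\Delta(z)\ge f(z)-R_{11}/2$. Letting $t\to\infty$ gives $N_r\ge1$.

*Upper bounds.* Let $q$ and $z\ge0$ be arbitrary, let $d$ solve (2.2), and define $m$ and $h$ by the same formulas. Put $g:=Mz+q$ and $w:=g+Cd$. Equation (2.2) says that
$$w\ge0,\qquad z+d\ge0,\qquad w^T(z+d)=0.$$
With $\sigma:=w^Tz\ge0$ we therefore have $-g^Td=h+\sigma$. If $z+x\ge0$, then $-g^Tx=x^TCd-w^Tx\le x^TCd+\sigma$. Consequently
$$\Delta(z)=\max_{z+x\ge0}\big\{-g^Tx-\tfrac12\|x\|_W^2\big\}\le\sigma+\tfrac12\|Cd\|_{W^{-1}}^2. \tag{2.7}$$
If $d=0$ the right side vanishes, so assume $d\ne0$. Every step $\lambda\in[0,1]$ is feasible, and hence
$$f(z)-f(z^+)\ge\lambda(h+\sigma)-\tfrac12\lambda^2m\qquad(0\le\lambda\le1). \tag{2.8}$$

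Suppose $h+\sigma\le m$, and take $\lambda=(h+\sigma)/m$. Since $m\le2rh$,
$$f(z)-f(z^+)\ge\frac{h^2}{2m}+\frac{\sigma}{2r},\qquad\text{while}\qquad \Delta(z)\le\nu_r\frac{h^2}{2m}+\sigma.$$
Suppose instead $h+\sigma>m$, and take $\lambda=1$. Then
$$f(z)-f(z^+)\ge\frac h2+\frac\sigma2,\qquad\text{while}\qquad\Delta(z)\le\frac{Q_r}{2}\cdot\frac h2+\sigma.$$
This proves (2.5). For $r=1$ and $\lambda=1$, the right side of (2.8) equals $\sigma+\frac\alpha2\|d\|_D^2$. Together with (2.7) this gives (2.6). ∎

**2.5 Remark** The constant $\nu_r$ is also an exact asymptotic rate. Let $M$ be positive definite and $R=0$. Let the sweeps alternate in direction, so that $C^T$ replaces $C$ at every second iteration. The proof above applies to $C^T$ too, so the iterates converge. If the solution $\bar z$ is positive, the constraints are eventually inactive.

In that regime let $e,e',e''$ be three successive errors $z-\bar z$. The matrices $C^{-1}M$ and $C^{-T}M$ are adjoint in the inner product of $M$, and $e'$ is $M$-orthogonal to the first search direction. Hence $e^TMe''=e^TMe'=\|e'\|_M^2$, and so
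$$\|e''\|_M/\|e'\|_M\ge\|e'\|_M/\|e\|_M.$$
This is the cross iteration argument of [4]. It shows that the two sweep directions have the same worst one-step factor, and that a run which starts with this factor keeps it. Thus, for alternating sweeps and problems with a positive solution, the worst asymptotic factor for $f-\bar f$ is exactly $1-1/\nu_r$.

## 3. Comparison of Serial and Parallel GP-SOR

In this section $\langle x,y\rangle:=x^THy$. The functional $d\mapsto2x^TBd$ of the serial sweep is represented in this inner product by a single vector. The next lemma shows that the corresponding functional of the parallel sweep is represented by $r$ vectors of the same length.

**3.1 Lemma** (Sphere representation) For $x\in\mathbb R^k$ let $a:=2H^{-1}B^Tx$ and $a^{(j)}:=a-2x_{[>j]}$ for $j=1,\dots,r$. Then
$$\|a^{(j)}\|_H=\|a\|_H,\qquad a^{(r)}=a,\qquad 2x^TCd=\sum_{j=1}^r\langle a^{(j)},d_{[j]}\rangle\quad\text{for all } d.$$

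**Proof** Write $u:=x_{[>j]}$. Since $B$ is lower triangular, $Bu$ vanishes on $I_1,\dots,I_j$. Hence
$$\langle a,u\rangle=2x^TBu=2u^TBu=\|u\|_H^2,$$
which gives $\|a-2u\|_H=\|a\|_H$. For $j=r$ we have $u=0$.

For the same reason $d_{[j]}^TBu=0$, so that $u^TBd_{[j]}=\langle u,d_{[j]}\rangle$. The vector $Bd_{[j]}$ vanishes before the block $I_j$ and agrees with $Cd_{[j]}$ on $I_j$. Therefore
$$\langle a,d_{[j]}\rangle=2x^TBd_{[j]}=2x^TCd_{[j]}+2\langle u,d_{[j]}\rangle.$$
Rearranging and summing over $j$ gives the last assertion. ∎

**3.2 Theorem** (Cost of parallelization) For every consecutive partition into $r\ge2$ blocks,
$$\nu_r\le(2r-1)^2\nu_1\qquad\text{and}\qquad N_r\le(2r-1)^2N_1.$$

**Proof** Fix $x$ and $y$ with $\|x\|_W\le1$ and $\|y\|_M\le1$. Let $a$ and $a^{(j)}$ be as in Lemma 3.1, and let $b:=H^{-1}My$. By (2.3) for the serial algorithm and by Lemma 2.3,
$$\|a\|_H^2\le Q_1,\qquad \|a\|_H\|b\|_H+|\langle a,b\rangle|\le2\sqrt{\nu_1}. \tag{3.1}$$
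In the product of $r$ copies of $(\mathbb R^k,\langle\cdot,\cdot\rangle)$ consider
$$\mathbf a:=(a^{(1)},\dots,a^{(r)}),\qquad\mathbf b:=(b,\dots,b),\qquad\mathbf d:=(d_{[1]},\dots,d_{[r]}).$$
Their norms are $\sqrt r\,\|a\|_H$, $\sqrt r\,\|b\|_H$ and $\|d\|_G$. Moreover $\langle\mathbf a,\mathbf d\rangle=2x^TCd$ and $\langle\mathbf b,\mathbf d\rangle=y^TMd$. Hence
$$\begin{aligned}
\frac{2\,|2x^TCd|\,|y^TMd|}{\|d\|_G^2}
&\le r\|a\|_H\|b\|_H+\Big|\sum_{j=1}^r\langle a^{(j)},b\rangle\Big| &&\text{(by Lemma 2.3)}\\
&\le(2r-1)\|a\|_H\|b\|_H+|\langle a,b\rangle| &&\text{(by Lemma 3.1)}\\
&\le2(2r-1)\sqrt{\nu_1} &&\text{(by (3.1)).}
\end{aligned}$$
By (2.3) this is the first assertion.

The Cauchy–Schwarz inequality in the product space gives $|2x^TCd|\le\sqrt{rQ_1}\,\|d\|_G$, so $Q_r\le rQ_1$. By (2.4), $Q_1\le8\nu_1$. It now follows from (2.5) that
$$N_r\le\max\{(2r-1)^2\nu_1,\ 4r\nu_1,\ 2r\}\le(2r-1)^2N_1,$$
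because $4r\le(2r-1)^2$ for $r\ge2$. ∎

**3.3 Theorem** (Gain from parallelization) For every consecutive partition into $r\ge2$ blocks, $N_1\le48kN_r/\alpha$.

**Proof** The change of variables $z\mapsto D^{1/2}z$, applied to $M$ and $R$, preserves the algorithm and the constants. So we may assume $D=I$.

Fix $x$ and put $t:=\|C^Tx\|_{G^{-1}}$. From $\|x\|_G^2=2x^TC^Tx\le2t\|x\|_G$ we get $\|x\|_G\le2t$. Each diagonal block of $M$ has trace at most $k-1$. The eigenvalues of $G$ are therefore at most $k$, and $\|C^Tx\|\le\sqrt k\,t$. For $\ell\in I_j$,
$$|(B^Tx-C^Tx)_\ell|=|(Mx_{[>j]})_\ell|\le\|x_{[>j]}\|_M\le\sqrt{\Lambda_r}\,\|x\|_G\le2\sqrt{\Lambda_r}\,t.$$
Using $\Lambda_r\ge\frac12$ we obtain
$$\|B^Tx\|^2\le k\big(1+2\sqrt{\Lambda_r}\big)^2t^2\le12k\Lambda_rt^2.$$
Since $\|B^Tx\|_{H^{-1}}^2\le\|B^Tx\|^2/\alpha$, relations (2.3)–(2.5) give
$$Q_1\le12k\Lambda_rQ_r/\alpha\le48kN_r/\alpha.$$
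Finally, $N_1\le\max\{Q_1,2\}$ and $N_r\ge1$ by Theorem 2.4, and the result follows. ∎

## 4. Sharpness of the Bounds

In this section $M$ is positive definite and $R=0$. We also wish to show that the extreme behavior is not confined to a single iteration. Let $S_r$ be the supremum of the numbers $S\ge1$ for which some run of Algorithm 2.1, not started at the solution, satisfies
$$f(z^i)-\bar f=(1-1/S)^i\big(f(z^0)-\bar f\big)\qquad\text{for all } i\ge0.$$
Clearly $S_r\le N_r$.

It is convenient to describe the examples by Hermitian matrices. To obtain a real problem, replace each complex variable by its real and imaginary parts, placed consecutively in the same block. Diagonal entries become multiples of the $2\times2$ identity, so this replacement commutes with the formation of $B$ and $C$. It preserves all norms and doubles the order.

A *polygon* is a finite sequence of unit vectors $v_\ell\in\mathbb C^2$, together with a real vector $x\ne0$, such that $\sum_\ell x_\ell v_\ell=0$. Its vertices are $s_\ell:=\sum_{p>\ell}x_pv_p$, so its edges are $s_{\ell-1}-s_\ell=x_\ell v_\ell$. Let $V$ be the matrix with columns $v_\ell$, and divide the edges into $r$ consecutive blocks. Let $B_0,C_0,G_0$ be the matrices $B,C,G$ of $V^*V$. If the edge $\ell$ belongs to a block whose last edge is $p$, then
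$$(B_0^*x)_\ell=x_\ell/\omega+v_\ell^*s_\ell,\qquad(C_0^*x)_\ell=x_\ell/\omega+v_\ell^*(s_\ell-s_p). \tag{4.1}$$

Most of our edges will be short chords of circles. Slowly turning vectors of this kind are a familiar source of slow products of projections [1, 14]. If $b,b'$ are distinct unit vectors with $b^*b'$ real, then
$$x_\ell v_\ell=b'-b\quad\Longrightarrow\quad x_\ell/\omega+v_\ell^*b=\alpha x_\ell/2, \tag{4.2}$$
because $v_\ell^*b=-x_\ell/2$.

Let $F$ be a real symmetric positive definite matrix with unit diagonal. For $\delta,\varepsilon>0$ we define the positive definite matrix
$$M:=\Big(V^*V+\delta\Big(I-\frac{xx^*}{\|x\|^2}\Big)+\frac{\varepsilon}{\|x\|^2}I\Big)\oplus F. \tag{4.3}$$
The variables of $F$ may be distributed among the $r$ blocks in any way.

**4.1 Lemma** (Constants of a polygon) Fix $\eta>0$ and a vector $d\ne0$ indexed by the edges. If $\delta$ is sufficiently small, and then $\varepsilon$ is sufficiently small, the matrix (4.3) satisfies:

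(a) $\varepsilon N_1\le\|B_0^*x\|^2/\alpha+\eta$.

(b) $\varepsilon\nu_r\ge4|x^*C_0d|^2\,\|Vd\|^2/\|d\|_{G_0}^4-\eta$.

(c) $\varepsilon N_r\le4r\|C_0^*x\|_{G_0^{-1}}^2+\eta$.

(d) $\varepsilon S_r\ge\tau|\gamma|^2/(4\operatorname{Re}\gamma)-\eta$, where $\gamma:=x^*C_0x$ and $\tau$ is any positive eigenvalue of the part of $C^{-1}M$ that belongs to $F$. The same holds for $S_1$ with $B$ and $B_0$ in place of $C$ and $C_0$.

**Proof** Extend $x$ by zeros to the variables of $F$. It is an eigenvector of $M$ with eigenvalue $\varepsilon/\|x\|^2$, and for fixed $\delta$ the other eigenvalues stay away from zero. Hence $\varepsilon M^{-1}\to xx^*$ as $\varepsilon\to0$. Multiply by $\varepsilon$ the bound (2.6), the definition of $\nu_r$, and the bound $N_r\le\max\{rQ_r,2r\}$ of Theorem 2.4. Letting $\varepsilon\to0$ and then $\delta\to0$ gives (a), (b) and (c).

For (d) we build a run from two eigenvectors, as in the classical zigzag of steepest descent (see [9] for the minimal residual iteration). Fix $\delta$, and let $C_\delta$ be the value of $C$ at $\varepsilon=0$. At $\varepsilon=0$ the null space of $C^{-1}M$ is spanned by $x$. The eigenvalue zero is algebraically simple, because $My=C_\delta x$ would give $x^*C_\delta x=0$, whereas $\operatorname{Re}x^*C_\delta x>0$.

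For small $\varepsilon$, the polygon part of $C^{-1}M$ therefore has an eigenvalue $t\to0$ with an eigenvector $\xi\to x$. Multiplying $M\xi=tC\xi$ by $x^*$ gives
$$t/\varepsilon\to1/(x^*C_\delta x). \tag{4.4}$$
Let $\psi$ be an eigenvector for $\tau$ supported on the variables of $F$. Rescale $\xi$ and $\psi$ to have unit $M$-norm. They are $M$-orthogonal.

While no constraint is active, an iteration maps the error $a\xi+b\psi$ to $a(1-\lambda t)\xi+b(1-\lambda\tau)\psi$, where
$$\lambda=\frac{|a|^2\operatorname{Re}t+|b|^2\tau}{|a|^2|t|^2+|b|^2\tau^2}.$$
As $|a/b|$ varies, $\lambda$ takes every value between $1/\tau$ and $\operatorname{Re}(1/t)$. By (4.4), $\operatorname{Re}(1/t)\to+\infty$. For small $\varepsilon$ we may therefore choose $|a/b|$ so that
$$\lambda=\frac{2(\tau-\operatorname{Re}t)}{\tau^2-|t|^2},$$
a number that tends to $2/\tau$. For this step $|1-\lambda t|=|1-\lambda\tau|$. Hence $|a/b|$ is preserved, and every later step is the same.

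The errors and directions of this run are bounded. So no constraint is ever active if $q=-M\bar z$, where $\bar z$ has sufficiently large components in the real problem. The run has $1/S=2\lambda\operatorname{Re}t-\lambda^2|t|^2$. By (4.4),
$$\frac1{\varepsilon S}\to\frac4\tau\operatorname{Re}\frac1{x^*C_\delta x}.$$
Letting $\delta\to0$ gives (d). ∎

**4.2 Theorem** (Sharpness of the cost) Let $r\ge2$ and $1\le\omega<2$.

(a) For every $c<(2r-1)^2$ there is a positive definite $M$, with a partition into $r$ equal blocks, such that $N_r\ge\nu_r\ge cN_1$. Hence neither inequality of Theorem 3.2 can be improved.

(b) There is a positive definite $M$, with a partition into $r$ equal blocks, such that $S_r\ge r^2N_1/12$.

**Proof** Let $u:=(1,0)^T$ and $\beta:=1-\omega$, and let $n\ge4$ be even. We use a polygon in the real plane whose vertices are, in order:

- a first leg $0,\ \beta^nu,\ \beta^{n-1}u,\dots,\beta u,\ u$;
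- $r$ circuits, from $u$ back to $u$, of the regular $n$-gon inscribed in the unit circle;
- a last leg from $u$ through $\beta u,\dots,\beta^nu$ to $0$.

On the legs we take $v_\ell=u$, so that $x_\ell$ may be negative or zero. On the circuits $x_\ell$ is the length of the edge. Let $x'$ be the part of $x$ on the last leg. Its entries are $\omega,\omega\beta,\dots,\omega\beta^{n-1},\beta^n$. Thus $Vx'=u$, and as $n\to\infty$,
$$\alpha\|x'\|^2\to\frac{\alpha\omega^2}{1-\beta^2}=1.$$

We compute $y:=B_0^*x$ from (4.1). On the very first and very last edges, $x_\ell$ and $y_\ell$ tend to zero. On the other edges of the first leg $s_{\ell-1}=\beta s_\ell$, which gives $y_\ell=0$. On the other edges of the last leg $s_\ell=\beta s_{\ell-1}$, which gives $y_\ell=\alpha x_\ell$. On each of the $rn$ edges of the circuits, $0<y_\ell=\alpha x_\ell/2\le\pi/n$ by (4.2). Consequently
$$\|y-\alpha x'\|\to0,\qquad\|B_0^*x\|^2/\alpha\to1. \tag{4.5}$$

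(a) Cut the polygon at the ends of the first $r-1$ circuits. Take $F=I$, and use its variables to make the blocks equal. Define $g_\ell:=-(2/n)v_\ell^*u$ on the circuits and $g_\ell:=0$ on the legs. On each circuit $\sum v_\ell v_\ell^*=(n/2)I$. So $\|g\|^2=2r/n$, and each circuit contributes $-u$ to $Vg$.

Let $d:=g+x'/2$. Then $Vd_{[j]}=-u$ for $j<r$, and $Vd_{[r]}=-u/2$. The first $r-1$ blocks end at the vertex $u$, and the last ends at $0$. By (2.1), (4.1) and (4.5),
$$\|Vd\|=r-\tfrac12,\qquad\|d\|_{G_0}^2=\alpha\|d\|^2+(r-1)+\tfrac14\to r-\tfrac12,$$
$$x^*C_0d=y^*d-\sum_{j<r}u^*Vd_{[j]}\to\tfrac12+(r-1)=r-\tfrac12.$$
The main term in Lemma 4.1(b) therefore tends to $4(r-\frac12)^2=(2r-1)^2$. By (4.5), the main term in Lemma 4.1(a) tends to 1. Taking $n$ large and $\eta$ small proves (a).

(b) Cut the same polygon at the ends of the first $r-1$ half circuits. The cuts are at the vertices $-u,u,-u,\dots$. Hence $\|Vx_{[j]}\|$ equals 1 for $j=1$ and $j=r$, and equals 2 otherwise. The number $\gamma$ is real, and by (2.1),
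$$\gamma=\tfrac12\|x\|_{G_0}^2\ge2r-3.$$
Let $F$ have one variable in each block, with all off-diagonal entries equal to $\frac12$. Adjoin to it uncoupled variables to make the blocks equal. The part of $C^{-1}M$ belonging to $F$ is then $\omega F$, which has the eigenvalue $\tau=\omega(r+1)/2$. The main term in Lemma 4.1(d) is
$$\frac{\tau\gamma}4\ge\frac{(r+1)(2r-3)}8\ge\frac{3r^2}{32}>\frac{r^2}{12}.$$
Together with (4.5) and Lemma 4.1(a), this proves (b). ∎

**4.3 Theorem** (Sharpness of the gain) Let $r\ge2$ and $1\le\omega<2$, and let $k=2r(n+1)$ with $n\ge4$ even. There is a real positive definite $M$ of order $k$, with a partition into $r$ equal blocks, such that
$$N_1\ge S_1\ge\frac{k}{4000\,\alpha}\,N_r.$$

**Proof** In $\mathbb C^2$ follow the quarter circle $(\cos\theta,\sin\theta)$ and then the quarter circle $(-\mathrm i\sin\theta,\cos\theta)$, each with $0\le\theta\le\pi/2$. Let $b_0,\dots,b_n$ be equally spaced points on this path, from $b_0=(1,0)$ to $b_n=(-\mathrm i,0)$. Consecutive points have a real inner product and are at distance at most $\pi/n$.

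Let $\zeta:=\exp(2\pi\mathrm i/r)$. Block $j$ of the polygon consists of the $n$ edges $\zeta^j(b_{p-1}-b_p)$, $p=1,\dots,n$, and $x$ is the vector of edge lengths. Thus $Vx_{[j]}=\zeta^j(b_0-b_n)$. The polygon closes because $\sum_j\zeta^j=0$, and $\|x\|^2\le r\pi^2/n$. Take $F=I$, with one variable in each block. The real order is then $k$.

We first bound the parallel constant. By (4.1) and (4.2), for an edge $\ell$ in block $j$,
$$(C_0^*x)_\ell=\alpha x_\ell/2-v_\ell^*\zeta^jb_n. \tag{4.6}$$
For every $d$, the Cauchy–Schwarz inequality and (2.1) give
$$|d^*C_0^*x|\le\frac\alpha2\|x\|\,\|d\|+\sum_j\|Vd_{[j]}\|\le\Big(\frac\alpha4\|x\|^2+r\Big)^{1/2}\|d\|_{G_0}\le\sqrt{2r}\,\|d\|_{G_0}.$$
So the main term in Lemma 4.1(c) is at most $8r^2$.

For the serial algorithm we have $\tau=\omega\ge1$ and $\gamma=x^*B_0x$. From (4.6) and $b_0^*b_n=-\mathrm i$,
$$x^*C_0^*x=\tfrac\alpha2\|x\|^2+r+\mathrm ir.$$
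Since $\|b_0-b_n\|^2=2$,
$$x^*(B_0-C_0)^*x=\sum_{j<l}(Vx_{[j]})^*Vx_{[l]}=2\sum_{p=1}^{r-1}(r-p)\zeta^p=\frac{2r\zeta}{1-\zeta}=-r+\mathrm ir\cot\frac\pi r.$$
Add these equations, and note that $1+\cot\theta\ge1/\sin\theta\ge1/\theta$ on $(0,\pi/2]$. We obtain
$$\operatorname{Re}\gamma=\frac\alpha2\|x\|^2\le\frac{\alpha r\pi^2}{2n},\qquad|\gamma|\ge r\Big(1+\cot\frac\pi r\Big)\ge\frac{r^2}\pi.$$
The main term in Lemma 4.1(d) for $S_1$ is therefore at least $r^3n/(2\pi^4\alpha)$. Its ratio to $8r^2$ is at least
$$\frac{rn}{16\pi^4\alpha}\ge\frac k{40\pi^4\alpha}>\frac k{4000\,\alpha}.$$
Taking $\eta$ small completes the proof. ∎

## 5. Efficiency and Linear Programs

In [13] the efficiency of $r$ processors is the serial time divided by $r$ times the parallel time. Suppose that the work of an iteration is shared equally and that communication is free. The worst-case counterpart of this efficiency is then
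$$\mathcal E(r):=\frac{N_1}{rN_r}.$$
Theorems 3.2, 3.3, 4.2 and 4.3 give its range.

**5.1 Corollary** (Range of the efficiency) Let $M$ be positive definite, $R=0$, $1\le\omega<2$ and $r\ge2$. Then
$$\frac1{r(2r-1)^2}\le\mathcal E(r)\le\frac{48\,\omega k}{(2-\omega)r}.$$
The lower bound is the exact infimum over all matrices and partitions. For each $r$ and $\omega$, the upper bound is attained within an absolute constant factor for arbitrarily large $k$.

Thus the efficiency of two processors is never below $1/18$ and has no upper bound independent of $k$. At the lower extreme, $r$ processors have a guaranteed running time about $4r$ times that of one processor, even with free communication.

We turn to linear programs. In [13] the least 2-norm solution of $\min\{c^Tx: Ax\ge b,\ x\ge0\}$ is obtained from a problem (1.2) with
$$M=\begin{bmatrix}AA^T&A\\A^T&I\end{bmatrix}.$$
This matrix is singular. It is positive semidefinite, and its diagonal is positive if $A$ has no zero row. Theorems 3.2 and 3.3 then apply with $R=\rho I$ for every $\rho>0$.

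To choose $\rho$, let $Z$ be the solution set of (1.2), assumed nonempty. By the error bound for convex quadratic programs [11], for each $z^0\ge0$ there is a $\rho>0$ such that
$$f(z)-\bar f\ge\tfrac\rho2\operatorname{dist}(z,Z)^2\qquad\text{whenever } z\ge0 \text{ and } f(z)\le f(z^0). \tag{5.1}$$

**5.2 Corollary** (Semidefinite problems) Let $M$ be positive semidefinite with positive diagonal, let $1\le\omega<2$, and let (5.1) hold. Let $N_1$ be the serial constant for $R=\rho I$. Then for every consecutive partition into $r\ge1$ blocks, the iterates of Algorithm 2.1 satisfy
$$f(z^i)-\bar f\le\Big(1-\frac1{4(2r-1)^2N_1}\Big)^i\big(f(z^0)-\bar f\big).$$

**Proof** In the definition of $\Delta(z^i)$, take $y$ halfway between $z^i$ and the nearest point of $Z$. Convexity gives $f(z^i)-f(y)\ge\frac12(f(z^i)-\bar f)$. By (5.1), $\frac\rho2\|y-z^i\|^2\le\frac14(f(z^i)-\bar f)$. Hence $\Delta(z^i)\ge\frac14(f(z^i)-\bar f)$, and Theorem 3.2 completes the proof. ∎

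These results compare worst cases over $q$ and $z$. They do not bound the ratio of the iteration counts of two individual runs. The extremal matrices are also ill conditioned and have dense blocks, so they show what is possible and do not describe the sparse random problems tested in [13].
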